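# Diagonal Gaussian Variational Autoencoders with Missing Discrete Values: A Sharp Factor of Two over the Bayes Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a variational autoencoder (VAE) trained on incomplete data imputes. The data have $p$ entries in a finite alphabet and an arbitrary law. Given the variables that are always observed, entries go missing independently across patches of bounded size, and each patch has probability bounded below of being complete and of being empty. The VAE has a standard normal prior, a diagonal Gaussian encoder and a factorized decoder. It maximizes the expected evidence lower bound of the observed entries over networks of unlimited size, and imputes by encoding and then decoding.

We prove that its mean squared error is at most twice the Bayes risk, up to a term that vanishes as $p\to\infty$ uniformly over the data law. The factor two is exact: on certain binary laws, all maximizers attain it asymptotically, whatever the latent dimension and however many reconstructions are averaged. With latent dimension $o(p)$, the imputation is inconsistent already for a Markov chain, and importance sampling with $e^{o(p)}$ draws does not repair it. The upper bound holds within $o(\sqrt p)$ nats of the optimum, and no tolerance of larger order than $\sqrt p$ suffices.

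## 1. Introduction, Motivation and Goals

Incomplete records are common in applications, and both forests and autoencoders have been adapted to them. Gómez Méndez [1] presents one method of each kind. The forest, developed with Joly [2], comes with a consistency theorem. For the autoencoder, [1] derives a training criterion, the Evidence and Missingness Mechanism Lower Bound (EMMELBO), and displays reconstructed images, but gives no corresponding theorem. Criteria of this type also underlie widely used imputers [3, 4].

Our goal is to answer the question left open: **with unlimited data and network size, does maximizing this criterion recover the best possible imputation?** In general it does not, and we determine the worst-case loss. The work has three parts.

1. For every discrete data law, a Gaussian VAE comes within $O(\log p)$ nats of the true log-likelihood.
2. Under the mechanisms of Section 2, a VAE within $o(\sqrt p)$ nats has asymptotically **at most twice the Bayes risk**.
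3. On suitable laws, a diagonal Gaussian VAE within $o(p)$ nats has asymptotically **at least twice the Bayes risk, in every latent dimension**. A high value of the criterion forces it to commit to one completion.

The conclusion resembles the Cover–Hart theorem for the nearest neighbor rule [5].

**Earlier work.** For complete continuous data, Dai and Wipf [6] showed under regularity conditions that Gaussian encoders do not prevent a VAE from recovering the data law. Simkus and Gutmann [7] and Sudak and Tschiatschek [8] documented that missing values make the latent posterior harder to approximate, and [9] found empirically that VAE imputations are overconfident. These works do not bound the imputation risk.

The factor two is known for denoising by lossy compression. The idea is due to Donoho [10] and was developed by Weissman and Ordentlich [11]. Song, Özgür and Weissman [12] obtained the exact limiting loss for stationary ergodic sources under a mixing condition, including erasures. Our Proposition 2 is a finite-dimensional counterpart for VAEs, with no stationarity or mixing. The lower bounds address a different issue. A compressor returns one output by construction, whereas a VAE has a random encoder whose purpose is to represent uncertainty. To our knowledge, it was not known that Gaussian encoders can fail at this regardless of capacity.

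We also use the principle that a good imputation hides the missingness pattern [13, 14]. Other borrowed tools are credited where they appear.

## 2. Data-Missing Mechanisms

Let $S\subset\{1,\dots,p\}$ be the set of observed entries of $X$, with $p\ge2$. The observation is $O=(S,X_S)$.

**Hypothesis 1.** *The vector $X$ takes values in $\mathcal A^p$, where $\mathcal A\subset[0,1]$ has $a\ge2$ elements. Its law $P$ is arbitrary.*

**Hypothesis 2.** *The entries are partitioned into a possibly empty set $D$, which is always observed, and patches $b$ of size at most $r$. Given $X$, the sets $S\cap b$ are independent, their laws $\pi_b$ depend on $X$ only through $X_D$, and*
$$\pi_b(b)\ge\delta,\qquad \pi_b(\emptyset)\ge\delta$$
*for some $\delta>0$.*

This covers independent deletion of entries (MCAR), and the MAR mechanisms in which determinant variables $X_D$ set the deletion probabilities. We write $\pi(s\mid x_D)$ for the law of $S$, and $P(x_s)$ for the probability that $X_s=x_s$. Logarithms are natural. The letter $C$ denotes constants depending only on $a,r,\delta$.

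## 3. Variational Autoencoders with Missing Data

### The EMMELBO

A VAE consists of:

- the prior $\gamma=\mathcal N(0,I_k)$;
- an encoder, which assigns a density $q_O$ on $\mathbb R^k$ to each observation;
- a decoder, which assigns to each $z$ positive probabilities $d_j(\cdot\mid z)$ on $\mathcal A$, with means $\theta_j(z)$.

The VAE is **Gaussian** if each $q_O$ is Gaussian with diagonal covariance, as in [1]. The criterion is
$$\mathrm{EMMELBO}(O)=\mathbb E_{Z\sim q_O}\sum_{j\in S}\log d_j(X_j\mid Z)-\mathrm{KL}(q_O\|\gamma)+\log\pi(S\mid X_D).$$

This is the definition in [1] for the likelihood of the observed entries and an ignorable mechanism. The last term plays no role in training. The implementation in [1] also scores the placeholder $1/2$ at missing entries. That extra term is not part of the likelihood, and we omit it.

Maximizing the expected criterion is the same as minimizing the **gap**
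$$\Gamma=\mathbb E\log\big[P(X_S)\,\pi(S\mid X_D)\big]-\mathbb E\,\mathrm{EMMELBO}(O)\ge0 .$$
We consider only VAEs with $\Gamma<\infty$.

### Imputation

Draw $Z\sim q_O$. Keep $\widehat X_j=X_j$ for $j\in S$, and draw $\widehat X_j\sim d_j(\cdot\mid Z)$ independently for $j\notin S$. Put
$$Y=\mathbb E[\widehat X\mid O,Z],\qquad f=\mathbb E[\widehat X\mid O],\qquad g=\mathbb E[X\mid O].$$
Thus $Y$ is one reconstruction, $f$ is the average of infinitely many, and $g$ is the Bayes imputation. Define
$$B=\tfrac1p\mathbb E\|X-g\|^2,\qquad R=\tfrac1p\mathbb E\|X-f\|^2,\qquad V=\tfrac1p\mathbb E\|Y-f\|^2 .$$
By Jensen's inequality, a finite average of reconstructions has risk between $R$ and $R_1=\frac1p\mathbb E\|X-\widehat X\|^2$. We call the imputation consistent if $R-B\to0$ as $p\to\infty$.

## 4. Risk of the Imputation

### Theorems

**Theorem 1.** *Let $\mathcal V$ be a class of Gaussian VAEs that contains, for at least one latent dimension, all those given by ReLU networks. Take any member whose expected EMMELBO is within $e_p$ of the supremum over $\mathcal V$.*

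*(i) Under Hypotheses 1 and 2,*
$$R\le R_1\le 2B+C\left(\frac{\log p+e_p}{\sqrt p}\right)^{1/4}.$$

*(ii) Let $\mathcal A=\{0,1\}$, and let entries be missing independently with probability $c\in(0,1)$. There are laws $P_p$, defined for infinitely many $p$, with $B\ge c/8$, such that*
$$R/B\to2$$
*whenever $e_p=o(\sqrt p)$. The laws do not depend on $\mathcal V$, and the latent dimension may depend on $p$ in any way.*

The theorem also describes training on a large sample. For fixed $p$, the observation takes finitely many values and $-\mathrm{EMMELBO}\ge0$. So for any $\eta>0$, the empirical and expected losses of all members of $\mathcal V$ eventually agree within a factor $1\pm\eta$. Empirical maximizers, up to a vanishing tolerance, therefore have $e_p\to0$ almost surely as the sample size grows.

The second theorem treats every data law when the autoencoder has a bottleneck. It uses three quantities.

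- **Stability.** Let $U$ be a union of patches, each included independently with probability $\tau$, independently of everything else. Let $O^b$ be the observation of $X$ on $S\setminus(U\setminus b)$. Let $\nu_b$ and $\nu_b'$ be the laws of $X_b$ given $O$ and given $O^b$. Put
$$\omega(\tau)=\frac1p\sum_b\mathbb E\|\nu_b-\nu'_b\|_1,\qquad \varepsilon=\min\Big\{1,\inf_{0<\tau\le1}\Big(\sqrt{\tfrac{\Gamma}{\tau p}}+\omega(\tau)\Big)\Big\}.$$
Lemma 3 below shows that $\varepsilon\le C(\Gamma/\sqrt p)^{1/4}$ for every law.
- **Local dependence.** Fix disjoint pairs $\{i,j\}$, each contained in a patch, and put
$$K=\frac2p\sum_{\{i,j\}}\mathbb E\,|\mathrm{Cov}(X_i,X_j\mid O)|.$$
- **Distance from a Gaussian.** Put $\Lambda=\mathbb E\min_G\mathrm{KL}(q_O\|G)$, where $G$ ranges over diagonal Gaussians. A Gaussian VAE has $\Lambda=0$.

**Theorem 2.** *Under Hypotheses 1 and 2, every VAE satisfies*
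$$V\le C\left(\frac{\Gamma+\Lambda}{p}+\frac kp\log\Big(2+\frac pk\Big)\right)\qquad\text{and}\qquad R\ge B+K-V-C\varepsilon .$$

So when $k$, $\Gamma$ and $\Lambda$ are $o(p)$, the encoder noise has asymptotically no effect on the reconstruction. Here are three applications. In the first two, entries are missing independently with probability $c\in(0,1)$, the patches are consecutive pairs, and $k,\Gamma,\Lambda=o(p)$.

- **Markov chain.** Let $X$ be a symmetric binary chain with flip probability in $(0,1/2)$. The law $\nu_b$ depends only on the observed part of $b$ and the nearest observed entry on each side. Hence $\omega(\tau)\le4\tau$ and $\varepsilon\to0$. With probability $c^2(1-c)^2$, an interior pair is missing and its neighbors are observed, and then its covariance is nonzero. Thus $K$ is bounded below, and **the imputation is inconsistent**.
- **Repeated entries.** If $X$ consists of independent fair bits, each written twice, then $\omega=0$ and $K=B=c^2/4$. Hence $R\ge2B-o(1)$.
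- **Importance weighting.** MIWAE [4] draws $L$ points from a proposal, here a diagonal Gaussian, and weights them. Selecting one point according to the weights defines an encoder whose density is at most $L$ times the proposal, so $\Lambda\le\log L$. Its EMMELBO is at least the importance-weighted bound [15], and $f$ is the conditional mean of the MIWAE imputation given $O$. Both examples therefore apply to MIWAE when $k$, $\log L$ and the gap of its bound are $o(p)$.

### Sketch of the Proof

Theorem 1 follows from three propositions.

**Proposition 1.** *Under Hypotheses 1 and 2, for every $k\ge1$ there is a Gaussian VAE given by ReLU networks with $\Gamma\le2\log p+C$.*

**Proposition 2.** *Assume Hypotheses 1 and 2. Given $O$, let $X^\star$ be an independent draw from the conditional law of $X$. For every VAE and all losses $\ell_b:\mathcal A^b\times\mathcal A^b\to[0,1]$,*
$$\frac1p\Big|\sum_b\mathbb E\big[\ell_b(X_b,\widehat X_b)-\ell_b(X_b,X_b^\star)\big]\Big|\le C\varepsilon .$$
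*In particular, $|R_1-2B|\le C\varepsilon\le C(\Gamma/\sqrt p)^{1/4}$.*

**Proposition 3.** *In the setting of Theorem 1(ii), there are laws $P_p$ with $B\ge c/8$ and the following property. For any Gaussian VAEs with $\Gamma=o(p)$, of any latent dimensions, two independent completions of the same observation differ in $o(p)$ entries on average, and $R\ge2B-o(1)$.*

The VAE in Theorem 1 has $\Gamma\le2\log p+C+e_p$ by Proposition 1. Proposition 2 then gives (i), and Proposition 3 combined with (i) gives (ii).

The ideas are as follows.

1. A small gap means that the completed vector reveals little about which entries were missing. The imputed entries must then be statistically similar to the true ones.
2. Two very different completions of one observation do reveal the pattern, since they agree where the data were observed.
3. Given one draw from a Gaussian encoder, a second, suitably correlated draw carries little new information. By step 2, it cannot decode to a very different completion.
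4. If valid completions are either close or far apart, small moves never change the completion. A Poincaré inequality extends this to independent draws.

### Relevance of the Hypotheses

The restriction on the encoder is what causes the loss. Partition $\mathbb R$ into intervals of prior mass $P(x)$, decode each interval to its $x$, and use the exact posterior as encoder. This gives $\Gamma=0$ and $R=B$, in the limit of positive decoders.

The scale $\sqrt p$ in Theorem 1(i) cannot be enlarged.

**Proposition 4.** *In the setting of Theorem 1(ii), for every sequence $t_p\to\infty$ there are laws and Gaussian VAEs with $\Gamma=O(t_p\sqrt p)$, $B\to0$ and $R=c/4$.*

## 5. General Conclusions and Contributions

- For discrete data and the mechanisms of Hypothesis 2, maximizing the EMMELBO over large networks gives a distribution-free guarantee of twice the Bayes risk as $p\to\infty$.
- With a standard normal prior and diagonal Gaussian encoders, neither network size nor latent dimension improves this worst-case factor.
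- With a bottleneck and a gap of $o(\sqrt p)$, local dependence between missing entries is enough to make the imputation inconsistent.

The networks of Proposition 1 may have exponential size, and we make no claim about gradient descent. The other bounds apply to any trained network through its gap. We do not treat continuous data or NMAR mechanisms. The lower bounds concern imputation through the encoder, and do not cover exact conditional sampling from the decoder. Whether Proposition 3 extends to full covariance matrices or learned priors remains open.

## 6. Details

### Four Lemmas

Put
$$\iota(z)=\log\frac{P(X_S)\,q_O(z)}{\gamma(z)\prod_{j\in S}d_j(X_j\mid z)} .$$
Then $\Gamma=\mathbb E\,\iota(Z)$. Since $\gamma(z)\pi(s\mid x_D)\prod_{j\in s}d_j(x_j\mid z)$ is a probability density in $(z,s,x_s)$, we have $\mathbb Ee^{-\iota(Z)}\le1$. This proves $\Gamma\ge0$. Using also $d_j\le1$ and $P(X_S)\ge P(X)$, we obtain
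$$\mathbb E\,\iota(Z)_+\le\Gamma+1,\qquad \mathbb E\,\mathrm{KL}(q_O\|\gamma)\le\Gamma+p\log a. \tag{1}$$

The following lemmas assume Hypotheses 1 and 2. They are proved at the end.

**Lemma 1.** *The conditional mutual information satisfies $I(\widehat X;S\mid X_D)\le\Gamma$.*

**Lemma 2.** *For all $\tau\in(0,1]$ and all functions $\Psi_b$ with values in $[-1,1]$,*
$$\frac1p\Big|\sum_b\mathbb E\big[\Psi_b(\widehat X_b,O^b)-\Psi_b(X_b,O^b)\big]\Big|\le C\sqrt{\frac{\Gamma}{\tau p}} .$$

**Lemma 3.** *We have $\omega(\tau)\le C(\tau\sqrt p)^{1/2}$ and $\varepsilon\le C(\Gamma/\sqrt p)^{1/4}$.*

**Lemma 4.** *Let $\Pi$ be a probability measure, not depending on $O$, for a triple consisting of an auxiliary variable and two points of $\mathbb R^k$. Given $O$, let $(A,Z,Z')$ have a law $Q_O\ll\Pi$ under which $Z$ and $Z'$ each have law $q_O$. Put $\lambda=\delta/(2r)$ and*
$$\zeta=\log\frac{dQ_O}{d\Pi}(A,Z,Z')-\frac12\log\frac{q_O}{\gamma}(Z)-\frac12\log\frac{q_O}{\gamma}(Z').$$
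*Then*
$$\mathbb E\exp\Big\{\lambda\|\theta(Z)-\theta(Z')\|^2-\zeta-\tfrac12\iota(Z)-\tfrac12\iota(Z')\Big\}\le1 .$$

### Proof of Proposition 1

We use the first-match code familiar from channel simulation [16]. Draw $W_1,W_2,\dots$ independently from $P$, and let $N$ be the first index for which $W_N$ agrees with $X$ on $S$. Given $O$, the index $N$ is geometric with mean $1/P(X_S)$. Hence
$$\mathbb E\log N\le H:=\mathbb E\log\frac1{P(X_S)}\le p\log a .$$

Let $s=1/(p\log a)$, and let $w_i$ be the probability distribution proportional to $i^{-1-s}$. Its normalizing sum is at most $1+1/s$, so
$$\mathbb E\log(1/w_N)\le H+1+\log(1+p\log a). \tag{2}$$
Fix a realization of $(W_i)$ for which (2) holds with the expectation taken over $O$ only. Finitely many indices are then used.

Partition $[0,1)$ into intervals of lengths $w_i$, and let $J_i$ be the middle half of the $i$th interval. For a used index $i$ and $z_1\in J_i$, give the $j$th letter of $W_i$ the logit $\log(ap)$ in $d_j$, and give the other letters the logit $0$. Interpolate the logits linearly between these intervals, and keep them constant beyond the extreme ones.

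The reconstruction loss $-\sum_{j\in S}\log d_j(X_j\mid z)$ is at most $p\log(1+1/p)\le1$ on $J_N$. It is at most $p\log(a^2p)$ everywhere.

Let $u^2=2\log(2p\log(a^2p))$. Under $q_O$, let $Z_1$ be Gaussian, centered at the midpoint of $J_N$, with standard deviation $w_N/(4u)$. The other coordinates are standard normal. The probability of leaving $J_N$ is at most $2e^{-u^2/2}$, so the expected reconstruction loss is at most $2$. Also
$$\mathrm{KL}(q_O\|\gamma)\le\tfrac12+\log(4u/w_N).$$
With (2), this gives $\Gamma\le\log(1+p\log a)+\log(4u)+\frac72\le2\log p+C$.

The logits are continuous and piecewise linear in $z_1$, and the encoder parameters are functions on a finite set. Both are realized exactly by ReLU networks. ∎

### Proof of Proposition 2

Put $L_b(x,\nu)=\sum_y\nu(y)\ell_b(y,x)$. Since $X$ and $\widehat X$ are independent given $O$,
$$\mathbb E\,\ell_b(X_b,\widehat X_b)=\mathbb E\,L_b(\widehat X_b,\nu_b),\qquad \mathbb E\,\ell_b(X_b,X^\star_b)=\mathbb E\,L_b(X_b,\nu_b).$$
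Replacing $\nu_b$ by $\nu'_b$ changes each side by at most $\mathbb E\|\nu_b-\nu'_b\|_1$. Apply Lemma 2 to $\Psi_b(x,O^b)=L_b(x,\nu'_b)$, and optimize over $\tau$. The bound is trivial when $\varepsilon=1$.

For the last assertion, take $\ell_b(x,y)=\|x-y\|^2/r$, and use $\mathbb E\|X-X^\star\|^2=2pB$ and Lemma 3. ∎

### Proof of Theorem 2

**The variance.** Let $\psi$ be the density on $\mathbb R$ of the mixture $\sum_{\ell\in\mathbb Z}w_\ell\,\mathcal N(0,2e^\ell)$, with $w_\ell$ proportional to $(1+|\ell|)^{-2}$. Then $w_\ell\ge\frac13(1+|\ell|)^{-2}$.

Apply Lemma 4 with $Z,Z'$ independent given $O$, no auxiliary variable, and $\Pi$ of density $\gamma(z)\prod_i\psi(z_i'-z_i)$. Jensen's inequality gives
$$2\lambda pV\le\lambda\,\mathbb E\|\theta(Z)-\theta(Z')\|^2\le\Gamma+\mathbb E\zeta,\qquad \mathbb E\zeta=\mathbb E\log\frac{q_O(Z')}{\prod_i\psi(Z'_i-Z_i)} .$$

Fix $O$, and let $v_1,\dots,v_k$ be the coordinate variances of $q_O$. The closest diagonal Gaussian $G$ matches its means and variances, and
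$$\int q_O\log q_O=\mathrm{KL}(q_O\|G)-\tfrac12\sum_i\log(2\pi e\,v_i).$$
The difference $Z'_i-Z_i$ has mean zero and variance $2v_i$. Keeping only the component $\ell=\lceil\log v_i\rceil$ of $\psi$ gives
$$-\mathbb E[\log\psi(Z_i'-Z_i)\mid O]\le\tfrac12\log(2\pi e\,v_i)+2+2\log(2+|\log v_i|).$$
Moreover,
$$\sum_i|\log v_i|\le\sum_i(v_i-\log v_i)\le k+2\,\mathrm{KL}(G\|\gamma)\le k+2\,\mathrm{KL}(q_O\|\gamma).$$
By concavity of the logarithm and (1),
$$\mathbb E\zeta\le\Lambda+2k+2k\log\Big(3+\frac{2(\Gamma+p\log a)}k\Big)\le\Lambda+2\Gamma+Ck\log\Big(2+\frac pk\Big).$$
This proves the bound on $V$.

**The risk.** Let $g'_i$ be the means under $\nu'_b$, and let $s_{ij}$ be the sign of the covariance of $X_i$ and $X_j$ under $\nu'_b$. Put
$$\Psi_b(x,O^b)=\sum_{\{i,j\}\subset b}s_{ij}(x_i-g'_i)(x_j-g'_j),$$
where the sum is over the chosen pairs. It is bounded by $r$.

At $x=X_b$, its expectation is the sum of the expected absolute covariances under $\nu'_b$. Hence
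$$\frac2p\sum_b\mathbb E\,\Psi_b(X_b,O^b)\ge K-C\omega(\tau).$$

Given $(O,Z,U)$, the entries $\widehat X_i$ are independent with means $Y_i$. Therefore
$$\frac2p\sum_b\mathbb E\,\Psi_b(\widehat X_b,O^b)\le\frac1p\sum_b\sum_{i\in b}\mathbb E(Y_i-g'_i)^2\le\frac1p\mathbb E\|Y-g\|^2+C\omega(\tau).$$
Finally, $\frac1p\mathbb E\|Y-g\|^2=V+R-B$. Apply Lemma 2 to $\Psi_b/r$ and optimize over $\tau$. The case $\varepsilon=1$ is trivial because $K\le1$. ∎

### Proof of Proposition 3

In this proof, constants depend only on $c$, and $|x-y|$ is the Hamming distance between binary vectors.

We use the existence of expander codes [17]. There are integers $u,w$ and a number $\alpha>0$ such that, for infinitely many $p$, there is a system of at most $cp/2$ parity checks on $\{0,1\}^p$ with these properties:

- each entry belongs to exactly $u$ checks, and each check has at most $w$ entries;
- every $y$ of weight $|y|\le\alpha p$ violates at least $|y|$ checks.

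The second property follows from expansion by a factor $3u/4$ with $u\ge2$: the support of $y$ then meets at least $u|y|/2$ checks exactly once.

Let $X$ be uniform on the solutions. Given $O$, it is uniform on an affine space of dimension at least $(1-c/2)p-|S|$. Each entry is then either determined or a fair bit, and the number of fair bits is at least this dimension. Hence $B\ge c/8$.

**Step 1: moves with small $\zeta$ barely change the completion.**

Let $\mathrm{viol}(x)$ be the number of checks violated by $x$. Among them, at least $\mathrm{viol}(x)/(uw)$ have pairwise disjoint supports. If $\widehat X=x$, none of these supports is contained in $S$, because $\widehat X=X$ on $S$. Under the law of $S$, that event has probability at most $\exp\{-(1-c)^w\mathrm{viol}(x)/(uw)\}$. Lemma 1 therefore gives
$$\mathbb E\,\mathrm{viol}(\widehat X)\le C\,I(\widehat X;S)\le C\Gamma.$$

Let $F(Z)\in\{0,1\}^p$ be the rounding of $Y$, with the dependence on $O$ suppressed. Put $m_j=\min(Y_j,1-Y_j)$. Given $(O,Z)$, a check containing $j$ is violated by $\widehat X$ with probability at least $m_j$. Consequently,
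$$\mathbb E|\widehat X-F(Z)|=\mathbb E\sum_jm_j\le C\Gamma,\qquad \mathbb E\,\mathrm{viol}(F(Z))\le C\Gamma. \tag{3}$$

Take any $(A,Z,Z')$ as in Lemma 4, and put $\Delta=|F(Z)-F(Z')|$. The expansion property gives
$$\Delta\,\mathbb 1_{\Delta\le\alpha p}\le\mathrm{viol}(F(Z))+\mathrm{viol}(F(Z')).$$
If the roundings differ at $j$, then $|\theta_j(Z)-\theta_j(Z')|=1-m_j-m'_j$, where $m_j'$ corresponds to $Z'$. Thus
$$\Delta\le2\|\theta(Z)-\theta(Z')\|^2+2\sum_j(m_j+m_j').$$
By (3), outside an event of probability $o(1)$, the inequality $\Delta>\alpha p$ implies $\lambda\|\theta(Z)-\theta(Z')\|^2>3\beta p$, where $\beta=\lambda\alpha/12$.

By Lemma 4 and Markov's inequality, the exponent in that lemma exceeds $\beta p$ with probability at most $e^{-\beta p}$. By (1), $\frac12(\iota(Z)+\iota(Z'))$ exceeds $\beta p$ with probability $o(1)$. We conclude that, for every event $\mathcal E$,
$$\mathbb E[\Delta\mathbb 1_{\mathcal E}]\le p\,\mathbb P(\zeta>\beta p,\ \mathcal E)+o(p). \tag{4}$$

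**Step 2: a move whose cost does not depend on $k$.**

Fix $M\ge1$ and an integer $m$ with $\varphi=\pi/(2m)\le1/20$. Put $h_\ell=\varphi e^{-\ell}$.

Under $\Pi$, the triples $(A_i,Z_i,Z'_i)$, $1\le i\le k$, are independent, and $Z_i,Z_i'$ are standard normal. Their joint law is as follows.

- With probability $1-\varphi$, we have $A_i=0$ and $Z'_i=Z_i$.
- With probability $\varphi/(\ell(\ell+1))$, we have $A_i=\ell\ge1$, and the pair is Gaussian with correlation $1-h_\ell$.

Write $q_O=\bigotimes_i\mathcal N(\mu_i,\sigma_i^2)$ and $\kappa_i=\frac12(\mu_i^2+\sigma_i^2-1-\log\sigma_i^2)$, so that $\mathrm{KL}(q_O\|\gamma)=\sum_i\kappa_i$. Call $i$ *tame* if $\kappa_i\le1$, and *wild* otherwise. A tame coordinate has $1/20\le\sigma_i^2\le5$.

Under $Q_O$, the triples are again independent. Given $A_i$, the pair $(Z_i,Z_i')$ is Gaussian with marginals $\mathcal N(\mu_i,\sigma_i^2)$. With probability $1-\varphi$, we have $A_i=0$ and $Z_i'=Z_i$. The remaining cases are these.

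- For tame $i$, the label $A_i$ has the same law as under $\Pi$. Given $A_i=\ell\ge1$, the correlation is $1-h_\ell/\sigma_i^2\in[0,1)$.
- For wild $i$, with probability $\varphi$ the label is $\ell_i=1+\lceil-\log\min(\sigma_i^2,1)\rceil$, and the correlation is $\cos\varphi$.

Given $O$, we have $\zeta=\sum_i\zeta_i$ with independent terms, and $\zeta_i=0$ when $A_i=0$. The moments below are conditional on $O$.

*Tame coordinates.* Given $A_i=\ell\ge1$, the difference $Z_i-Z'_i$ has law $\mathcal N(0,2h_\ell)$ under both measures, and it is independent of the sum. So the likelihood ratio of the pair is that of $\mathcal N(\mu_i,\sigma_i^2-h_\ell/2)$ to $\mathcal N(0,1-h_\ell/2)$, evaluated at $(Z_i+Z_i')/2$.

Thus $\zeta_i$ is a linear combination of three one-dimensional Gaussian log-likelihood ratios, with parameters in a fixed compact range. Each has mean and second moment at most $C(\mu_i^2+(\sigma_i^2-1)^2)\le C\kappa_i$. Hence
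$$|\mathbb E\zeta_i|\le C\varphi\kappa_i,\qquad\mathbb E\zeta_i^2\le C\varphi\kappa_i .$$

*Wild coordinates.* Here $\mu_i^2+\sigma_i^2+\ell_i\le C\kappa_i$, and $h=h_{\ell_i}$ satisfies
$$e^{-2}\varphi\min(\sigma_i^2,1)\le h\le\varphi\min(\sigma_i^2,1).$$
Given $A_i=\ell_i$, both laws of the pair are symmetric. Therefore
$$\zeta_i=\log(\ell_i(\ell_i+1))+\tfrac12T(Z_i,Z'_i)+\tfrac12T(Z'_i,Z_i),$$
where $T(z,z')$ is the log-ratio of the two conditional densities of $z'$ given $z$.

The conditional variance is $\sigma_i^2\sin^2\varphi$ under $Q_O$, and it lies in $[h,2h]$ under $\Pi$. Hence
$$T(z,z')\le\frac12\log\frac{2h}{\sigma_i^2\sin^2\varphi}+\frac{(z'-(1-h)z)^2}{2h}\le C\log\frac1\varphi+\frac{(z'-z)^2}{h}+hz^2 .$$

With $G_i$ standard normal in $\mathbb R^2$, write
$$Z_i=\mu_i+\sigma_iG_{i1},\qquad Z'_i=\mu_i+\sigma_i(G_{i1}\cos\varphi+G_{i2}\sin\varphi).$$
Then $|Z_i'-Z_i|\le\sigma_i\varphi\|G_i\|$. Using $\log\kappa_i\le\varphi\kappa_i+\log(1/\varphi)$, we obtain
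$$\zeta_i\le\bar\zeta_i:=C\,\mathbb 1_{A_i\ne0}\big(\varphi\kappa_i+\log(1/\varphi)\big)(1+\|G_i\|^2).$$
Since $\kappa_i>1$,
$$\mathbb E\bar\zeta_i\le C\varphi\log(1/\varphi)\,\kappa_i,\qquad\mathbb E\bar\zeta_i^2\le C\varphi^3\kappa_i^2+C\varphi\log^2(1/\varphi)\,\kappa_i .$$

*Summation.* Let $\mathcal E=\{\sum_i\kappa_i\le Mp\}$. On $\mathcal E$, the variable $\zeta$ is bounded above by a sum of conditionally independent terms. This sum has mean at most $CM\varphi\log(1/\varphi)\,p$ and variance at most $C\varphi^3M^2p^2+CMp$.

Choose $\varphi$ small enough that the mean is at most $\beta p/2$. Chebyshev's inequality and (4) give, for fixed $M$ and $\varphi$,
$$\mathbb E[\Delta\mathbb 1_{\mathcal E}]\le C\varphi^3M^2p+o(p). \tag{5}$$

**Step 3: comparison with independent draws.**

Fix $O$, and let $F_n$, $n\in\mathbb N^k$, be the coefficients of $F$ in the orthonormal Hermite basis of $q_O$. Let $\rho_i\in[0,1]$ be the correlation of $Z_i$ and $Z_i'$ given $A_i$. Since $\Delta=\|F(Z)-F(Z')\|^2$,
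$$\mathbb E[\Delta\mid O]=2\sum_n\|F_n\|^2\Big(1-\prod_i\mathbb E\rho_i^{n_i}\Big). \tag{6}$$
Every coordinate has $\rho_i\le\cos\varphi$ with probability at least $\varphi/2$. For a tame coordinate this occurs when $A_i=1$, because then $1-\rho_i\ge\varphi/(5e)\ge\varphi^2/2$.

Now select each coordinate independently with probability $\varphi/2$. Give the selected coordinates correlation $\cos t$, and leave the others unchanged. Let $\Delta_t$ be the resulting Hamming distance, and let $\Delta_{\rm ind}$ be the distance for two independent draws. Formula (6) applies to these couplings too, and gives
$$\mathbb E[\Delta\mid O]\ge\mathbb E[\Delta_\varphi\mid O],\qquad\mathbb E[\Delta_{\pi/2}\mid O]\ge\frac\varphi2\,\mathbb E[\Delta_{\rm ind}\mid O].$$

A rotation through $\pi/2$ consists of $m$ rotations through $\varphi$, and all consecutive pairs have the same law. The triangle inequality gives $\mathbb E[\Delta_{\pi/2}\mid O]\le m\,\mathbb E[\Delta_\varphi\mid O]$. This is the subadditivity argument of Kindler and O'Donnell [18]. Altogether,
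$$\mathbb E[\Delta\mid O]\ge\frac{\varphi^2}{\pi}\,\mathbb E[\Delta_{\rm ind}\mid O].$$

By (1), $\mathbb P(\mathcal E^c)\le1/M$ for large $p$. With (5), this yields
$$\limsup_p\frac1p\,\mathbb E\Delta_{\rm ind}\le C\varphi M^2+\frac1M .$$
Let $\varphi\to0$ and then $M\to\infty$. By (3), two independent completions satisfy $\mathbb E|\widehat X-\widehat X'|=o(p)$. Equivalently, $\mathbb E\sum_jf_j(1-f_j)=o(p)$.

If $X_j$ is a fair bit given $O$, its conditional Bayes risk is $1/4$, whereas
$$\mathbb E[(X_j-f_j)^2\mid O]=\tfrac12-f_j(1-f_j).$$
The other entries have Bayes risk zero. Hence $R\ge2B-o(1)$. ∎

### Proof of Proposition 4

We may assume $t_p\le p^{1/4}$. Put $n=\lfloor(1-c)p-t_p\sqrt p\rfloor$. Let $X=GW$, where $W$ is uniform on $\mathbb F_2^n$ and $G$ is a $p\times n$ binary matrix. Take $q_O=\gamma$ and $d_j\equiv1/2$. Then $R=c/4$ and
$$\Gamma=\log2\cdot\mathbb E\big(|S|-\operatorname{rank}G_S\big).$$

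Choose $G$ uniformly at random. Counting kernel vectors gives $\mathbb E\,2^{\min(|S|,n)-\operatorname{rank}G_S}\le2$. So the average gap is at most $\mathbb E(|S|-n)_++1=O(t_p\sqrt p)$.

Given $S$, the probability that $\operatorname{rank}G_S<n$ is at most $2^{n-|S|}$. By Chebyshev's inequality, the average of $B$ is at most $t_p^{-2}+2^{-t_p\sqrt p/2}$. By Markov's inequality, some $G$ satisfies both bounds up to a factor of three. ∎

### Proof of Lemma 1

The divergence of the law of $(Z,\widehat X,S)$ from the law with density
$$\gamma(z)\prod_{j=1}^pd_j(\hat x_j\mid z)\,\pi(s\mid\hat x_D)$$
equals $\mathbb E\,\iota(Z)=\Gamma$, since the factors with $j\notin S$ cancel. By data processing and the chain rule, it is at least
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(S\mid\widehat X)\,\|\,\pi(\cdot\mid X_D)\big)=I(\widehat X;S\mid X_D).\qquad∎$$

### Proof of Lemma 2

Condition on $X_D$, so that $S$ is independent of $X$. Put $\mathcal C=(U,S\setminus U)$. Given $\mathcal C$, the sets $S\cap b$ for $b\subset U$ are independent with laws $\pi_b$.

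For $b\subset U$, $s\subset b$ and $x\in\mathcal A^p$, let $\psi_{b,s}(x)=\Psi_b(x_b,o)$, where $o$ is the observation of $x$ on $(S\setminus U)\cup s$. We extend $\Psi_b$ by zero wherever it is undefined. The function $\psi_{b,s}$ is determined by $\mathcal C$. Define
$$A_b(x,s)=\psi_{b,s}(x)-\frac{\mathbb 1_{s=b}}{\pi_b(b)}\sum_{s'\subset b}\pi_b(s')\,\psi_{b,s'}(x).$$
For fixed $x$ and $\mathcal C$, this has mean zero under $s\sim\pi_b$, and $|A_b|\le1+1/\delta$. In particular, $\mathbb E[\mathbb 1_{b\subset U}A_b(X,S\cap b)]=0$.

The vectors $X$ and $\widehat X$ agree on $S$. When $b\subset S$, they therefore give the same value to every $\psi_{b,s'}$. Consequently,
$$A_b(\widehat X,S\cap b)-A_b(X,S\cap b)=\Psi_b(\widehat X_b,O^b)-\Psi_b(X_b,O^b). \tag{7}$$

We use the decoupling argument of Xu and Raginsky [19]. Apply the Donsker–Varadhan inequality and Hoeffding's lemma conditionally on $(\mathcal C,X_D)$, and then average. For every real $t$,
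$$t\,\mathbb E\sum_{b\subset U}A_b(\widehat X,S\cap b)\le I(\widehat X;S\mid\mathcal C,X_D)+\tfrac12t^2(1+1/\delta)^2\,\tau p .$$
Given $(S,X_D)$, the variable $\mathcal C$ is independent of $\widehat X$. So the information term is at most $I(\widehat X;S\mid X_D)\le\Gamma$. Optimizing over $t$ bounds the absolute value of the expected sum of (7) over $b\subset U$ by $C\sqrt{\tau p\Gamma}$.

The right side of (7) is independent of the event $\{b\subset U\}$. That expected sum is therefore $\tau$ times the expected sum over all patches. Divide by $\tau p$. ∎

### Proof of Lemma 3

Condition on $X_D$. For $s\supset D$, let $m(s)\in[0,1]$ be the expected squared Euclidean norm of the conditional law of $X_b$ given $X_s$. Put $S^b=S\setminus(U\setminus b)\subset S$. Orthogonality of conditional expectations gives
$$\mathbb E\|\nu_b-\nu'_b\|_2^2=\mathbb E\,m(S)-\mathbb E\,m(S^b)\le\mathrm{TV}\big(\mathrm{Law}(S),\mathrm{Law}(S^b)\big).$$

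On each patch $b'\ne b$, deletion replaces $\pi_{b'}$ by its mixture, with weight $\tau$, with the point mass at $\emptyset$. The chi-squared divergence of this mixture from $\pi_{b'}$ is
$$\tau^2\Big(\frac1{\pi_{b'}(\emptyset)}-1\Big)\le\frac{\tau^2}{\delta}.$$
By additivity of the Kullback–Leibler divergence and Pinsker's inequality, the total variation distance is at most $\tau\sqrt{p/\delta}$. Since $\|\cdot\|_1\le a^{r/2}\|\cdot\|_2$, the bound on $\omega$ follows.

If $0<\Gamma\le\sqrt p$, take $\tau=\Gamma^{1/2}p^{-3/4}$ in the definition of $\varepsilon$. If $\Gamma=0$, let $\tau\to0$. If $\Gamma>\sqrt p$, use $\varepsilon\le1$. ∎

### Proof of Lemma 4

By the definitions of $\zeta$ and $\iota$, the expectation is at most
$$\int e^{\lambda\|\theta(z)-\theta(z')\|^2}\sum_{s,x_s}\pi(s\mid x_D)\prod_{j\in s}\sqrt{d_j(x_j\mid z)\,d_j(x_j\mid z')}\;d\Pi .$$
Put $\beta_j=\sum_{x\in\mathcal A}\sqrt{d_j(x\mid z)\,d_j(x\mid z')}\le1$. For fixed $x_D$, the sum factorizes over the patches. Patch $b$ contributes
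$$\sum_{s\subset b}\pi_b(s)\prod_{j\in s}\beta_j\le1-\delta\Big(1-\prod_{j\in b}\beta_j\Big)\le\exp\Big\{-\frac\delta r\sum_{j\in b}(1-\beta_j)\Big\}.$$
Summing next over $x_D$ contributes $\prod_{j\in D}\beta_j$. The whole sum is thus at most $\exp\{-2\lambda\sum_j(1-\beta_j)\}$.

Finally, because $\mathcal A\subset[0,1]$,
$$(\theta_j(z)-\theta_j(z'))^2\le\mathrm{TV}\big(d_j(\cdot\mid z),d_j(\cdot\mid z')\big)^2\le2(1-\beta_j).$$
The integrand is therefore at most one. ∎
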